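# Projected Estimation for Large-dimensional Matrix Factor Models with Arbitrary Column Structure

Claude

*Autonomous unpublished manuscript*

The projected estimator of Yu, He, Kong and Zhang (2022) compresses the columns of a matrix time series before estimating its row loadings. Its convergence rate was proved for a fixed and known number of pervasive column factors, and for a consistent initial estimator of their loadings. For linear-process errors with eight moments, we remove all of these requirements. The device is to add Gaussian noise to the data from which the projection is chosen. The estimator then obeys one error bound, on average and row by row, whatever rule makes the choice. With a data-driven projection dimension it attains an explicit rate determined by the singular values of the signal, for any number of column factors and any pattern of strengths. This rate is minimax for every such pattern, with no logarithmic gap and no restriction on the relative sizes of the three dimensions. The known rates with and without projection are its two extreme cases. Between them the gain can be polynomial, and the best projection dimension need not be the number of column factors.

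## 1 Introduction

Large-dimensional factor analysis was developed for vector observations (Bai, 2003) and has since been carried over to observations that arrive as tables. Wang, Liu and Chen (2019) proposed the model

$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,\tag{1.1}$$

in which $X_t$ is $p_1\times p_2$, the loading matrices $R$ and $C$ have $k_1$ and $k_2$ columns, $F_t$ holds the factors and $E_t$ the errors.

One family of estimators uses auto-covariances and needs serially uncorrelated errors. Han et al. (2024) treat growing ranks and prove lower bounds in that setting. A second family, to which this paper belongs, uses contemporaneous moments. Chen and Fan (2023) estimate $R$ from the leading eigenvectors of $\sum_tX_tX_t^\top$, which is their $\alpha$-PCA with $\alpha=0$. Yu, He, Kong and Zhang (2022), YHKZ below, use $\sum_tX_t\hat C\hat C^\top X_t^\top$ instead. Their main result, Theorem 3.1, requires that $\hat C$ be consistent and that its error be nearly uncorrelated with the noise. With $r=\min\{T,p_2\}$, they obtain the squared errors

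$$\frac1{Tp_2}+\frac1{p_1^2}\quad\text{without projection},\qquad \frac1{Tp_2}+\frac1{p_1^2r^2}\quad\text{with projection}.\tag{1.2}$$

The method was later given a least squares interpretation (He et al., 2024), extended to tensors (Barigozzi et al., 2022), started from exogenous weights (He, Zhao and Zhou, 2023) and analysed under weak loadings (Hou, Gao and Tsay, 2026). These loading bounds concern models of exactly low rank in each mode. Chen and Lam (2024) allow mixed strengths and unknown ranks by projecting on an estimate of the strongest direction alone. For vector data, Liao et al. (2026) allow a bounded overestimate of the factor number. He et al. (2023) test between a fixed $k_2$ and the absence of any column structure, the two situations to which the rates (1.2) are suited. We know of no result that gives the attainable accuracy between these extremes, where $k_2$ is large and the column spectrum has no gap.

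We determine that accuracy. Let $\Lambda_m$, defined in (2.1), be the normalized signal energy in the $m$ leading column directions. We construct a projected estimator whose average and row-wise squared errors are $O_p(\rho^2)$, where

$$\rho^2=\rho^2(\Lambda)=\min_{1\le m\le r}\left\{\frac1{Tp_2\Lambda_m}+\frac{m^2}{p_1^2r^2\Lambda_m^2}\right\}.\tag{1.3}$$

The estimator does not use $k_2$ or $\Lambda$, and the rate is minimax for every $\Lambda$. For fixed $k_2$ it reduces to the second rate in (1.2). The price is an assumption of linear errors, which Section 3.1 compares with the conditions of YHKZ.

Without an eigengap, an estimated projection need not be close to any fixed one, and it can follow the noise. Fan and Liao (2022) showed that projection weights need not be consistent if they are independent of the errors. Our weights are learned from the same sample, and we weaken their dependence on the errors by adding Gaussian noise first. Randomizing before selection is an idea from adaptive data analysis and selective inference (Dwork et al., 2015; Russo and Zou, 2016; Tian and Taylor, 2018). The new ingredient is Lemma A.5, which bounds the remaining selection bias in terms of the rank of the selected matrix.

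Section 2 describes the estimator and Section 3 states the theorems. Section 4 works out three examples and Section 5 concludes. The proofs are in the appendices.

We write $n=\max\{T,p_2\}$, so that $nr=Tp_2$, and $[d]=\{1,\dots,d\}$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The norm $\|M\|_{(m)}$ is the square root of the sum of the $m$ largest squared singular values of $M$. Row $i$ of $M$ is $M_{i\cdot}$, and $\iota_j$ is the $j$-th coordinate vector. The symbols $\lesssim,\gtrsim,\asymp$ hide constants free of the dimensions. All limits are taken as $p_1\to\infty$ and $Tp_2\to\infty$.

## 2 Matrix factor model and perturbed projections

### 2.1 The model and its column profile

Normalize $R^\top R=p_1I_{k_1}$ and write (1.1) as

$$X_t=UG_t+E_t,\qquad U=R/\sqrt{p_1},\qquad G_t=\sqrt{p_1}\,F_tC^\top .$$

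Because $k_2$ may be as large as $p_2$, the $k_1\times p_2$ matrices $G_t$ need have no structure.

For a sequence $W=(W_1,\dots,W_T)$ of $d\times p_2$ matrices and $a\in\mathbb R^d$, let $W[a]$ be the $T\times p_2$ matrix with rows $a^\top W_t$. The *column profile* of the model is

$$\Lambda_m=\frac1{Tp_1p_2}\min_{\|a\|=1}\|G[a]\|_{(m)}^2,\qquad m\in[r],\qquad\Lambda_0=0.\tag{2.1}$$

It is a minimum of nondecreasing concave sequences, hence nondecreasing and concave. In particular $\Lambda_m/m$ is nonincreasing and $\Lambda_m\ge m\Lambda_r/r$. The signal retained by an orthogonal projection $P$ of $\mathbb R^{p_2}$ is

$$\Lambda(P)=\frac1{Tp_1p_2}\min_{\|a\|=1}\|G[a]P\|_F^2 .$$

No projection of rank $m$ retains more than $\Lambda_m$.

### 2.2 Projected estimation after perturbation

**Algorithm 1** (Projected estimation with a perturbed pilot).

*Input:* the data, $k_1$, a noise level $\sigma$, and a rule $\pi$ that returns an orthogonal projection of $\mathbb R^{p_2}$. *Output:* $\tilde R$.

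1. Let $\hat U$ hold the $k_1$ leading orthonormal eigenvectors of $\hat M=(Tp_1p_2)^{-1}\sum_tX_tX_t^\top$.
2. Independently of the data and of each other, draw a uniformly distributed $k_1\times k_1$ orthogonal matrix $O$ and standard Gaussian $k_1\times p_2$ matrices $Z_t$. Set $Y_t=O\hat U^\top X_t+\sigma Z_t$.
3. Compute $P=\pi(Y)$.
4. Let $\tilde U$ hold the $k_1$ leading orthonormal eigenvectors of $\sum_tX_tPX_t^\top$, and return $\tilde R=\sqrt{p_1}\,\tilde U$.

Step 4 is the estimator of YHKZ with $P$ in place of $\hat C\hat C^\top/p_2$. The artificial noise enters only through the choice of $P$. By transposition, everything below also applies to the estimation of $C$ when $k_2$ is fixed and $k_1$ is arbitrary.

### 2.3 Initial projection matrices

A good rule must retain every row factor. Let $W$ be a sequence of $k_1\times p_2$ matrices. For a $T\times p_2$ matrix $\Phi$, define $h(\Phi)\in\mathbb R^{k_1}$ by $a^\top h(\Phi)=\langle W[a],\Phi\rangle$. The set

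$$\mathcal K=\{h(\Phi):\operatorname{rank}\Phi\le m,\ \|\Phi\|_F\le1\}$$

is compact. The maximum of $a^\top h$ over it equals $\|W[a]\|_{(m)}$ and is found by one truncated singular value decomposition.

Awerbuch and Kleinberg (2008) show that a compact subset of $\mathbb R^{k_1}$ contains $k_1$ points of which every member is a linear combination with coefficients in $[-2,2]$. They find these points with a number of linear maximizations that depends only on $k_1$. Call the points $h(\Phi_1),\dots,h(\Phi_{k_1})$, and let $\Pi_m(W)$ project on the sum of the row spaces of the $\Phi_j$. Since $\Phi_j=\Phi_j\Pi_m(W)$,

$$\operatorname{rank}\Pi_m(W)\le k_1m,\qquad \|W[a]\|_{(m)}\le2\sum_j|\langle W[a],\Phi_j\rangle|\le2k_1\|W[a]\Pi_m(W)\|_F\tag{2.2}$$

for all $a$. When $k_1=1$ one may simply project on the $m$ leading right singular vectors of $W[1]$.

## 3 Theoretical results

### 3.1 Technical assumptions

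Throughout, $c$ is a fixed constant and the signal is nonrandom. The results hold along every sequence of models with the same $c$ and $k_1$, hence uniformly. Random factors are therefore covered by conditioning, provided that Assumption A holds with probability tending to one and Assumption B holds given the factors.

**Assumption A. Row factors.** The number $k_1$ is fixed, $\|R\|_{\max}\le c$, and the eigenvalues of $\Sigma=(Tp_2)^{-1}\sum_tF_tC^\top CF_t^\top$ lie in $[1/c,c]$.

Note that $\Lambda_r=\lambda_{\min}(\Sigma)$. Nothing else is asked of $C$, $k_2$ or the factor path.

For a linear map $\Psi$ from sequences to $T\times p_2$ matrices, $(\Psi x)_{tj}=\sum_u\psi(t,j;u)x_u$, put

$$|\Psi|=\max\Big\{\max_{t,j}\sum_u|\psi(t,j;u)|,\ \sup_u\sum_{t,j}|\psi(t,j;u)|\Big\}.$$

Let $E^i=E[\iota_i]$ collect all the errors in row $i$.

**Assumption B. Weak dependence of the errors.** There are independent variables $\varepsilon_{lu}$, $l,u\ge1$, with $\mathbb E\varepsilon_{lu}=0$ and $\mathbb E\varepsilon_{lu}^8\le c$, such that

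$$E^i=\sum_l\Psi_{il}\varepsilon_l,\qquad\varepsilon_l=(\varepsilon_{lu})_{u\ge1}.$$

The weights $b_{il}=|\Psi_{il}|$ satisfy $\max_i\sum_lb_{il}\le c$ and $\sup_l\sum_ib_{il}\le c$.

Assumption B allows heteroskedastic, nonstationary errors that are correlated over time, rows and columns, with no separability. It covers every moving average in the three indices whose coefficients have a summable envelope. It also covers the simulation design of YHKZ. The moment order is theirs, and no mixing condition is needed. However, their Assumptions D and E admit nonlinear errors and some correlation with the factors, so they do not imply Assumption B.

### 3.2 Asymptotics for the projected estimator

The first theorem replaces the two conditions that YHKZ place on the initial estimator. It asks only how much signal the projection retains.

**Theorem 3.1** (Convergence under an arbitrary rule). *Suppose Assumptions A and B hold. Let $m\in[r]$, $\sigma^2\gtrsim p_1$ and $\lambda\gtrsim m/r$ be nonrandom, and let $\pi$ be any measurable rule with $\min\{\operatorname{rank}\pi(\cdot),T\}\le m$. There is a matrix $H$ such that, on the event $\{\Lambda(P)\ge\lambda\}$, we have $H^\top H=I_{k_1}+o_p(1)$ and*

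$$\frac1{p_1}\|\tilde R-RH\|_F^2=O_p(w),\qquad\|\tilde R_{i\cdot}-R_{i\cdot}H\|^2=O_p(w)\quad\text{for each }i\in[p_1],$$

*where*

$$w=\frac1{Tp_2\lambda}+\frac{m}{p_1r\sigma^2\lambda}+\frac{m^2}{p_1^2r^2\lambda^2}.$$

Here "on the event" means that the error terms are multiplied by its indicator. The choice $P=I_{p_2}$, $m=r$, $\sigma^2=p_1$ gives the first rate in (1.2). The middle term of $w$ is the cost of choosing $P$ from the data. The next result shows that the perturbation cannot simply be omitted.

**Proposition 3.1** (Failure without perturbation). *Let $k_1=1$, $T=p_2=n$, and let $p_1$ be even. There is a model satisfying Assumptions A and B with the following properties. For every rule of rank one, Algorithm 1 with $\sigma^2=p_1$ has squared error $O_p(n^{-1}+p_1^{-2})$. If instead $P$ projects on the leading eigenvector of $\sum_tX_t^\top X_t$, or of $\sum_tX_t^\top\hat U\hat U^\top X_t$, then with probability tending to one*

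$$\min_H\frac1{p_1}\|\tilde R-RH\|_F^2\ge\frac1{3p_1}.$$

### 3.3 A theorem on the initial projection

Put $\hat G_t=\hat U^\top X_t$ and estimate the profile by

$$\hat\Lambda_m=\frac1{k_1Tp_1p_2}\lambda_{\min}\Big(\sum_t\hat G_t\,\Pi_m(\hat G)\,\hat G_t^\top\Big).$$

**Theorem 3.2** (Retained signal). *Under Assumptions A and B, each of the following holds with probability tending to one.*

1. *For all $m\in[r]$ simultaneously, $\Lambda_m/(8k_1^3)\le\hat\Lambda_m\le2\Lambda_m$.*
2. *If $m$ and $\sigma$ are nonrandom and $p_1\lesssim\sigma^2\le2^{-12}k_1^{-4}p_1r\Lambda_m/m$, then $\Lambda(\Pi_m(Y))\ge\Lambda_m/(64k_1^2)$.*

Thus $\sigma^2$ can be of order $p_1r\Lambda_m/m$ at the loss of only a constant factor in the signal. At that level the last two terms of $w$ have the same order.

### 3.4 Determining the projection dimension

We choose $m$ where the two terms of (1.3) cross.

**Algorithm 2** (Adaptive projected estimation).

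*Input:* the data and $k_1$. *Output:* $\tilde R$.

1. Let $\mathcal M$ consist of $r$ and the powers of two in $[r]$. Let $\hat m$ be the smallest $m\in\mathcal M$ with $m^2n\ge p_1^2r\hat\Lambda_m$, or $\hat m=r$ if there is none.
2. Let $\hat\sigma^2$ be the largest integer power of two not exceeding $2^{-13}k_1^{-4}p_1r\hat\Lambda_{\hat m}/\hat m$. Take $\hat\sigma=1$ if $\hat\Lambda_{\hat m}=0$.
3. Run Algorithm 1 with $\sigma=\hat\sigma$ and $\pi=\Pi_{\hat m}$.

The next theorem is our main result.

**Theorem 3.3** (Adaptive rate). *Under Assumptions A and B, there is a matrix $H$ with $H^\top H\stackrel p\to I_{k_1}$ such that the output of Algorithm 2 satisfies*

$$\frac1{p_1}\|\tilde R-RH\|_F^2=O_p(\rho^2),\qquad\|\tilde R_{i\cdot}-R_{i\cdot}H\|^2=O_p(\rho^2)\quad\text{for each }i\in[p_1],$$

*with $\rho^2$ given by (1.3).*

**Remark.** Knowledge of $k_1$ is not essential. By the proof of Lemma A.2 and Weyl's inequality, with probability tending to one exactly $k_1$ eigenvalues of $\hat M$ exceed $\{p_1^{-1}+(Tp_2)^{-1/2}\}^{1/2}$.

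### 3.5 Minimax lower bound

Let $\Lambda^*$ be any nondecreasing concave sequence with $\Lambda_0^*=0$ and $\Lambda_r^*=1$. It may change with the dimensions. Every profile allowed by Assumption A is a multiple of such a sequence, by a factor in $[1/c,c]$. Let $\mathcal P(\Lambda^*)$ be the set of models that satisfy Assumptions A and B and have $\Lambda_m^*/2\le\Lambda_m\le9\Lambda_m^*$ for all $m$.

**Theorem 3.4** (Optimality for every profile). *Let $c\ge105+k_1$. There is $c_0>0$, depending only on $k_1$, such that for all large $p_1$ and $Tp_2$ and for every $\Lambda^*$,*

$$\inf_{\check R}\ \sup_{\mathcal P(\Lambda^*)}\Pr\Big\{\min_H\frac1{p_1}\|\check R-RH\|_F^2\ge c_0\,\rho^2(\Lambda^*)\Big\}\ge\frac12 .$$

*The infimum is over all estimators, randomized or not, with $\check R^\top\check R=p_1I_{k_1}$.*

Algorithm 2 is therefore rate optimal in average squared error over all the classes $\mathcal P(\Lambda^*)$ at once. The proof uses only Gaussian errors that are independent across dates and columns. Their covariances vary along the shorter of these two axes, so the theorem does not exclude faster rates under further restrictions such as stationarity.

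## 4 Examples

### 4.1 A pervasive column component

If $\Lambda_1\gtrsim1$, then $\rho^2\asymp(Tp_2)^{-1}+(p_1r)^{-2}$, the rate in Corollary 3.1 of YHKZ. This holds for fixed $k_2$, because $G[a]$ has rank at most $k_2$ and so $\Lambda_1\ge\Lambda_r/k_2$. It persists if the signal also contains a term $RB_t$ of full column rank, provided that $\|B[a]\|=o(\sqrt{Tp_2})$ and $\|B[a]\|_F=O(\sqrt{Tp_2})$ for unit $a$.

Theorems 3.1 and 3.2 also give the error $(Tp_2)^{-1}+m^2(p_1r)^{-2}$ for any working dimension $m\in[r]$. Taking $m=1$ loses nothing in the rate, and neither does any $m$ up to order $p_1\sqrt{r/n}$.

### 4.2 Many column factors of equal strength

If $\Lambda_m\asymp\min\{m/k_2,1\}$ with $k_2\le r$, then

$$\rho^2\asymp\frac1{Tp_2}+\frac{k_2^2}{p_1^2r^2}.$$

The minimax rate is $(Tp_2)^{-1}$ exactly when $k_2\lesssim p_1\sqrt{r/n}$. At $k_2=r$ it is the first rate in (1.2), so unprojected PCA is minimax for a flat spectrum.

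### 4.3 A slowly decaying spectrum

Let $k_1=1$ and let the $j$-th squared singular value of $G[1]$ be proportional to $j^{\beta-1}$, with $0<\beta<1$. Then $\Lambda_m\asymp(m/r)^\beta$. When $r^{\beta-2}\le p_1^2/(Tp_2)\le1$,

$$\rho^2\asymp(Tp_2)^{-\frac{2-2\beta}{2-\beta}}\,p_1^{-\frac{2\beta}{2-\beta}}.$$

For $T=p_2=n$, $p_1=\sqrt n$ and $\beta=1/2$, the bounds compare as follows.

| Projection dimension | Bound on the squared error |
|---|---|
| True factor number, $k_2=p_2$ | $n^{-1}$ |
| Bounded $m$ | $n^{-3/2}$ |
| Algorithm 2, $\hat m\asymp n^{1/3}$ | $n^{-5/3}$ |

In the first row the estimator of YHKZ coincides with $\alpha$-PCA, and the bound is attained. To see this, let $R$ be the vector of ones, and take independent errors with variance 1 in half of the rows and 2 in the others. In the notation of Lemma A.2, the eigenvector equation for $\bar U$ gives

$$\|(I-UU^\top)\bar U\|\asymp p_1^{-1}\|(I-UU^\top)\Omega\bar U\|=p_1^{-1}\{1/2+o(1)\}.$$

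Since $\hat U$ is within $O_p(n^{-1})$ of $\pm\bar U$, its squared error has exact order $n^{-1}$.

## 5 Conclusions and discussions

Projection does not require a low-rank column structure or a consistent estimate of one. Once the pilot data are perturbed, the error bound depends on the projection only through its rank and the signal it retains. Balancing these two quantities gives the minimax rate for every column profile.

Several questions remain. We have not derived a limiting distribution, and at the optimal dimension the bias can be as large as the standard error. The proof uses the independent innovations of Assumption B in an essential way, and we do not know whether (1.3) is attainable under mixing and moment conditions alone. Finally, the constants in Algorithm 2 were chosen to keep the proofs short and have not been tuned numerically.

## Appendices

Appendices A to D prove the four theorems, and Appendix E proves Proposition 3.1. We abbreviate $p=p_1$, $q=p_2$ and $k=k_1$, and write $\|\cdot\|_{L^s}$ for moment norms. Two standard facts are used without comment.

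- By Schur's test, a matrix whose absolute row and column sums are at most $b$ has operator norm at most $b$. In particular $\|\Psi\|\le|\Psi|$.
- The singular values of a standard Gaussian $N\times d$ matrix with $N\ge d$ lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).

## A Proof of Theorem 3.1: convergence under an arbitrary rule

The estimator, the matrix $H$ below and $\Lambda(P)$ are functions of the data and the projection. By Lemma A.3 we may therefore replace $P$ by the projection $\bar P$ defined there, which we again call $P$. Put $S=Tpq\lambda$ and $\theta^2=1+mn/(p\sigma^2)$. Since $Tq=nr$,

$$S\gtrsim pmn,\qquad w=\frac{p\theta^2}S+\frac{m^2n^2}{S^2}.\tag{A.1}$$

Let $\mathbf X=(X_1P,\dots,X_TP)$ and define $\mathbf G$ and $\mathbf E$ likewise, so that $\mathbf X=U\mathbf G+\mathbf E$. Set $A=\mathbf G\mathbf G^\top$ and $Q=\mathbf E\mathbf E^\top$. The event in the theorem is $\{A\succeq SI_k\}$. On it let $\Xi=\mathbf E\mathbf G^\top A^{-1/2}$, and elsewhere let $\Xi=0$. The entries are

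$$\Xi_{ij}=\langle E^i,G[A^{-1/2}\iota_j]P\rangle,\qquad(QU)_{ij}=\langle E^i,E[U\iota_j]P\rangle,\qquad Q_{ii'}=\langle E^i,E^{i'}P\rangle .$$

The matrix $G[A^{-1/2}\iota_j]P$ has rank at most $m$ and Frobenius norm one. With $b_l(v)$ as in (A.4), we have $b_l(U\iota_j)\lesssim p^{-1/2}$ and $\sum_{i'}\sum_lb_{il}b_l(\iota_{i'})\le c^2$. Lemma A.5 thus gives, uniformly in $i$,

$$\mathbb E\|\Xi_{i\cdot}\|^2\lesssim\theta^2,\qquad\mathbb E\|(QU)_{i\cdot}\|^2\lesssim\theta^2mn+\frac{m^2n^2}p,\qquad\mathbb E\|Q_{i\cdot}\|^2\lesssim p\theta^2mn+m^2n^2.\tag{A.2}$$

By (A.1), $p\,\mathbb E\|Q_{i\cdot}\|^2/S^2\lesssim(mn)^{-1}+p^{-1}\to0$. Hence $\|Q\|_F=o_p(S)$ and $\|Q_{i\cdot}\|=o_p(S/\sqrt p)$.

From now on assume $A\succeq SI_k$ and $\|\mathbf E\|^2=\|Q\|\le S/4$. The second condition fails with probability tending to zero. Let $D$ be the diagonal matrix of the $k$ leading singular values of $\mathbf X$, with $\mathbf X\tilde V=\tilde UD$ and $\mathbf X^\top\tilde U=\tilde VD$. Weyl's inequality gives $\|D^{-1}\|\le2S^{-1/2}$. Define

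$$H=\mathbf G\tilde VD^{-1},\qquad\Delta=\tilde U-UH=\mathbf E\tilde VD^{-1}.$$

Then $\|\Delta\|\le1$ and $\|\Delta\|=o_p(1)$. It follows that $\|H\|\le2$ and $H^\top H=(\tilde U-\Delta)^\top(\tilde U-\Delta)=I_k+o_p(1)$. Substituting $\tilde V=\mathbf X^\top\tilde UD^{-1}$,

$$\Delta=\Xi\,(A^{1/2}U^\top\tilde UD^{-1})D^{-1}+Q(UH+\Delta)D^{-2}.$$

Moreover $\|A^{1/2}U^\top\tilde UD^{-1}\|=\|\mathbf G^\top U^\top\tilde UD^{-1}\|=\|\tilde V-\mathbf E^\top\tilde UD^{-1}\|\le2$. So for all $i$,

$$\|\Delta_{i\cdot}\|\lesssim x_i+S^{-1}\|Q_{i\cdot}\|\,\|\Delta\|_F,\qquad x_i=S^{-1/2}\|\Xi_{i\cdot}\|+S^{-1}\|(QU)_{i\cdot}\|.\tag{A.3}$$

By (A.1) and (A.2), $\mathbb Ex_i^2\lesssim w/p$. Squaring (A.3) and summing over $i$ gives $\|\Delta\|_F^2\le O_p(w)+o_p(1)\|\Delta\|_F^2$, so $\|\Delta\|_F^2=O_p(w)$. Inserting this in (A.3) gives $p\|\Delta_{i\cdot}\|^2=O_p(w)$. Since $\tilde R-RH=\sqrt p\,\Delta$, the theorem follows. ∎

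We now prove the lemmas.

**Lemma A.1.** *Let $\eta_{lu}$ be independent and centered with $\|\eta_{lu}\|_{L^4}\le\kappa$, and let $|\Psi_l|\le b_l$ with $\sum_lb_l<\infty$. Then the spectral norm of $\sum_l\Psi_l\eta_l$ has $L^4$ norm $\lesssim\kappa\sqrt n\,(\sum_lb_l^2)^{1/2}$.*

*Proof.* First let $\xi$ be a $T\times q$ matrix with independent centered entries. Latała (2005) gives

$$\mathbb E\|\xi\|\lesssim\max_t\Big(\sum_j\mathbb E\xi_{tj}^2\Big)^{1/2}+\max_j\Big(\sum_t\mathbb E\xi_{tj}^2\Big)^{1/2}+\Big(\sum_{t,j}\mathbb E\xi_{tj}^4\Big)^{1/4}.$$

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives $\|\,\|\xi\|\,\|_{L^4}\lesssim\mathbb E\|\xi\|+\|\max_{t,j}|\xi_{tj}|\|_{L^4}$. Together they yield $\|\,\|\xi\|\,\|_{L^4}\lesssim\sqrt n\max_{t,j}\|\xi_{tj}\|_{L^4}$.

In the general case, Fatou's lemma lets us assume that only finitely many $\eta_{lu}$ occur. A finite nonnegative matrix with row and column sums at most one is a convex combination of 0–1 matrices with at most one 1 in each row and column (Mirsky, 1959). The quantity to be bounded is convex in $(\Psi_l)_l$. We may therefore assume that each $\Psi_l$ is $b_l$ times such a matrix with signs attached. Distinct entries of $\sum_l\Psi_l\eta_l$ then involve disjoint sets of variables, so they are independent. Each has fourth moment at most $3\kappa^4(\sum_lb_l^2)^2$, and the first part applies. ∎

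For $v\in\mathbb R^p$ we have

$$E[v]=\sum_l\Psi_l^v\varepsilon_l,\qquad\Psi_l^v=\sum_iv_i\Psi_{il},\qquad|\Psi_l^v|\le b_l(v):=\sum_i|v_i|b_{il},\tag{A.4}$$

and $\sum_lb_l(v)^2\le c^2\|v\|^2$. For nonrandom $v$, Lemma A.1 therefore gives

$$\big\|\,\|E[v]\|\,\big\|_{L^4}\lesssim\sqrt n\,\|v\|,\qquad\big\|\,\|\Psi_l^v\varepsilon_l\|\,\big\|_{L^4}\lesssim\sqrt n\,b_l(v).\tag{A.5}$$

**Lemma A.2.** *Let $\bar U$ hold the $k$ leading eigenvectors of $\bar M=\mathbb E\hat M=U\Sigma U^\top+\Omega/p$, where $\Omega=(Tq)^{-1}\sum_t\mathbb EE_tE_t^\top$. Then:*

1. *$\max_i\|\bar U_{i\cdot}\|\lesssim p^{-1/2}$ and $\|\bar U\bar U^\top-UU^\top\|\lesssim p^{-1}$.*
2. *$\|\hat U\hat O-\bar U\|_F=O_p\{(Tq)^{-1/2}\}$ for an orthogonal matrix $\hat O$ that is a function of the data.*
3. *$\sum_t\|X_t\|_F^2=O_p(Tpq)$ and $\sup_{\|a\|=1}\|E[\hat Ua]\|=o_p(\sqrt{pn})$.*

*Proof.* We use the Davis–Kahan theorem in the form of Yu, Wang and Samworth (2015). If a symmetric matrix $M$ has a gap $g$ after its $k$-th eigenvalue, the leading eigenvector matrices of $M$ and of a symmetric $M'$ differ, after an orthogonal transformation, by at most $2^{3/2}\sqrt k\,\|M'-M\|/g$ in Frobenius norm.

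By (A.5), $v^\top\Omega v\le r\,\mathbb E\|E[v]\|^2/(Tq)\lesssim\|v\|^2$. This gives the second claim in part 1. It also shows that $\lambda_k(\bar M)\ge1/c$ and $\lambda_{k+1}(\bar M)\lesssim1/p$. The eigenvector equation then gives $\|\bar U_{i\cdot}\|\le c\|\bar M_{i\cdot}\|\lesssim p^{-1/2}$.

The linear map $\mathcal A_i$ that sends the innovations to $E^i$ has operator norm at most $(\sum_lb_{il}^2)^{1/2}\le c$ and rank at most $Tq$. Hence $\mathbb E\langle E^i,G[\iota_j]\rangle^2\lesssim\|G[\iota_j]\|_F^2\lesssim Tpq$. The variable $\langle E^i,E^{i'}\rangle$ is a quadratic form in independent variables with bounded fourth moments. Its variance is therefore $\lesssim\|\mathcal A_i^*\mathcal A_{i'}\|_F^2\lesssim Tq$. It follows that

$$\mathbb E\|\hat M-\bar M\|_F^2\lesssim\frac{p\cdot Tpq+p^2\cdot Tq}{(Tpq)^2}\lesssim\frac1{Tq},$$

which proves part 2.

The first claim in part 3 holds because $\operatorname{tr}\bar M\lesssim1$. By (A.5) and part 2, the supremum in part 3 is at most

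$$\Big(\sum_j\|E[\bar U\iota_j]\|^2\Big)^{1/2}+\|\hat U\hat O-\bar U\|\Big(\sum_i\|E^i\|^2\Big)^{1/2}=O_p\Big(\sqrt n+\sqrt{\frac{pn}{Tq}}\Big).\qquad∎$$

**Lemma A.3.** *Let $\sigma^2\gtrsim p$. Put $O'=O\hat O$, $Z_t'=O'^\top Z_t$,*

$$\bar Y_t=\bar U^\top X_t+\sigma Z_t',\qquad\bar P=\pi\big((O'\bar Y_t)_{t\le T}\big).$$

*Then the data $X$, $O'$ and $Z'$ are independent, and $Z'$ is standard Gaussian. For any sequence of measurable functions $f$, if $f(X,\bar P)$ is $O_p(1)$ or $o_p(1)$, then so is $f(X,P)$.*

*Proof.* The first statement follows from the invariance of the uniform and Gaussian laws. We have $Y_t=O'Y_t'$ with $Y_t'=(\hat U\hat O)^\top X_t+\sigma Z_t'$. Thus $P$ is the same function of $(O',Y')$ as $\bar P$ is of $(O',\bar Y)$.

Given $(X,O')$, both $Y'$ and $\bar Y$ are Gaussian with covariance $\sigma^2I$. By Lemma A.2, the distance between their means is

$$d_X\le\|\hat U\hat O-\bar U\|\Big(\sum_t\|X_t\|_F^2\Big)^{1/2}=O_p(\sqrt p)=O_p(\sigma).$$

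The likelihood ratio of $Y'$ to $\bar Y$ has second moment $\exp(d_X^2/\sigma^2)$ under the law of $\bar Y$. By the Cauchy–Schwarz inequality, for every measurable set $\mathcal B$ and every $K>0$,

$$\Pr\{(X,P)\in\mathcal B\}\le\Pr(d_X>K\sigma)+e^{K^2/2}\Pr\{(X,\bar P)\in\mathcal B\}^{1/2}.$$

Choose $K$ large first, and then take $\mathcal B=\{|f|>x\}$. ∎

The next lemma shows that a heavily perturbed copy of an innovation says little about it. This is the only place where eight moments are needed.

**Lemma A.4.** *Let $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^8\le c$. Let $y=\varepsilon+s\zeta$ with $\zeta\sim N(0,1)$ independent of $\varepsilon$, and put $g=\mathbb E(\varepsilon\mid y)$ and $h=\mathbb E(\varepsilon^2\mid y)$. There are $s_0$ and $c_1$, depending only on $c$, such that for $s\ge s_0$,*

$$\|g\|_{L^4}\lesssim s^{-1},\qquad\|(h-c_1)_+\|_{L^2}\lesssim s^{-2}.$$

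*Proof.* Let $I=1\{|\varepsilon|\le s\}$, and take $s_0\ge1$ so large that $\Pr(I=1)\ge1/2$. The functions $x^4$ and $(x-c_1)_+^2$ are convex. By Jensen's inequality it is enough to prove the bounds with $g$ and $h$ defined by conditioning on $(y,I)$.

On $\{I=0\}$, both $\mathbb E(g^4;I=0)$ and $\mathbb E(h^2;I=0)$ are at most $\mathbb E(\varepsilon^4;I=0)\le cs^{-4}$.

Let $\mu$ be the law of $\varepsilon$ given $I=1$. On $\{I=1\}$, the conditional law of $\varepsilon$ has density proportional to $e^{\ell(x)}$ with respect to $\mu$, where $\ell(x)=xy/s^2-x^2/(2s^2)$. With $B=|\zeta|+2$ we have $|\ell(x)|\le B|x|/s\le B$ for $|x|\le s$. Hence $|e^{\ell(x)}-1|\le e^{2B}|x|/s$ and $\int e^\ell\,d\mu\ge e^{-B}$. For $f(x)=x$ or $f(x)=x^2$, with $\bar f=\int f\,d\mu$, this gives on $\{I=1\}$

$$|\mathbb E\{f(\varepsilon)\mid y,I\}-\bar f|=\frac{|\int(f-\bar f)(e^\ell-1)\,d\mu|}{\int e^\ell\,d\mu}\lesssim\frac{e^{3B}}s .$$

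The right side has $L^4$ norm $\lesssim s^{-1}$. For $f(x)=x$ we have $|\bar f|\le2\mathbb E(|\varepsilon|;I=0)\le2cs^{-7}$, which gives the first bound. For $f(x)=x^2$ we have $\bar f\le2c^{1/4}$. With $c_1=2c^{1/4}+1$,

$$(h-c_1)_+\le(|h-\bar f|-1)_+\le|h-\bar f|^2,$$

which gives the second bound. ∎

**Lemma A.5.** *Let $\bar P$ be as in Lemma A.3, with $\min\{\operatorname{rank}\bar P,T\}\le m$, and let $\theta^2=1+mn/(p\sigma^2)$. The following hold uniformly in $i$.*

1. *If $\Phi$ is a $T\times q$ function of $\bar P$ with rank at most $m$ and $\|\Phi\|_F\le1$, then $\|\langle E^i,\Phi\rangle\|_{L^2}\lesssim\theta$.*
2. *For every nonrandom unit vector $v$, $\ \|\langle E^i,E[v]\bar P\rangle\|_{L^2}\lesssim\theta\sqrt{mn}+mn\sum_lb_{il}b_l(v)$.*

*Proof.* Fix $l$ and a map $\Psi$ with $|\Psi|\le1$. Let $\Phi$ have rank at most $m$ and be a function of $\bar P$ and $(\varepsilon_{l'})_{l'\ne l}$. We claim that

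$$\|\langle\Psi\varepsilon_l,\Phi\rangle\|_{L^2}\lesssim\theta\,\big\|\,\|\Phi\|_F\big\|_{L^4}.\tag{A.6}$$

Regard $\bar Y$ as a vector and write $\bar Y=Y^0+\mathcal L\varepsilon_l+\sigma Z'$. Here $Y^0$ depends only on the other innovations, and $\mathcal Lx=\sum_i\bar U_{i\cdot}^\top\otimes\Psi_{il}x$. By Lemma A.2,

$$\|\mathcal L\|\le\sum_i\|\bar U_{i\cdot}\|\,b_{il}\le c_2p^{-1/2}$$

for a constant $c_2$. Put $s=\sigma\sqrt p/c_2$, which tends to infinity. The matrix $\sigma^2I-s^2\mathcal L\mathcal L^*$ is positive semidefinite. Without changing any joint law, we may therefore write $\sigma Z'=s\mathcal L\zeta+Z''$, where $\zeta$ is a standard Gaussian sequence, $Z''$ is Gaussian with that covariance, and both are independent of each other and of everything else. Then

$$\bar Y=Y^0+\mathcal L(\varepsilon_l+s\zeta)+Z''.$$

Let $\mathcal H$ be generated by $\varepsilon_l+s\zeta$, the other innovations, $Z''$ and $O'$. The matrix $\Phi$ is $\mathcal H$-measurable. Given $\mathcal H$, the $\varepsilon_{lu}$ are independent, with means $g_u$ and second moments $h_u$ as in Lemma A.4. Hence

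$$\mathbb E(\langle\Psi\varepsilon_l,\Phi\rangle^2\mid\mathcal H)\le\langle\Psi g,\Phi\rangle^2+\sum_u(\Psi^*\Phi)_u^2\,h_u .$$

The first term is at most $m\|\Psi g\|^2\|\Phi\|_F^2$, because $\Phi$ has rank at most $m$. For the second, the Cauchy–Schwarz inequality gives $(\Psi^*\Phi)_u^2\le\sum_{t,j}|\psi(t,j;u)|\Phi_{tj}^2$. Therefore

$$\mathbb E(\langle\Psi\varepsilon_l,\Phi\rangle^2\mid\mathcal H)\le\|\Phi\|_F^2\Big(m\|\Psi g\|^2+c_1+\max_{t,j}\xi_{tj}\Big),\qquad\xi_{tj}=\sum_u|\psi(t,j;u)|(h_u-c_1)_+ .$$

The $g_u$ are independent and centered. By Lemmas A.1 and A.4, $\|\Psi g\|^2$ has $L^2$ norm $\lesssim n/s^2$. By Lemma A.4, $\|\xi_{tj}\|_{L^2}\lesssim s^{-2}$, so $\|\max_{t,j}\xi_{tj}\|_{L^2}\lesssim\sqrt{Tq}/s^2\le n/s^2$. The bracket thus has $L^2$ norm $\lesssim1+mn/s^2\asymp\theta^2$. Taking expectations and applying the Cauchy–Schwarz inequality proves (A.6).

Part 1 follows by applying (A.6) to each term of $E^i=\sum_l\Psi_{il}\varepsilon_l$ and using $\sum_lb_{il}\le c$.

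For part 2, split each term as

$$\langle\Psi_{il}\varepsilon_l,E[v]\bar P\rangle=\big\langle\Psi_{il}\varepsilon_l,(E[v]-\Psi_l^v\varepsilon_l)\bar P\big\rangle+\big\langle\Psi_{il}\varepsilon_l,(\Psi_l^v\varepsilon_l)\bar P\big\rangle .$$

The matrix $E[v]-\Psi_l^v\varepsilon_l$ does not involve $\varepsilon_l$, and its product with $\bar P$ has rank at most $m$. By (A.5) and (A.6), the first term has $L^2$ norm $\lesssim b_{il}\theta\sqrt{mn}$. The second term is at most $m\|\Psi_{il}\varepsilon_l\|\,\|\Psi_l^v\varepsilon_l\|$ in absolute value. By (A.5), its $L^2$ norm is $\lesssim mn\,b_{il}b_l(v)$. Summing over $l$ completes the proof. ∎

## B Proof of Theorem 3.2: retained signal

Put $S_m=Tpq\Lambda_m$, so that $S_m\ge pmn/c$. By Lemma A.2, the singular values of $U^\top\hat U$ tend to one in probability.

For part 1, write $\hat G[a]=G[U^\top\hat Ua]+E[\hat Ua]$. By Lemma A.2,

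$$\|E[\hat Ua]\|_{(m)}\le\sqrt m\,\|E[\hat Ua]\|=o_p(\sqrt{S_m})$$

uniformly in $m$ and in unit $a$. Hence $\min_{\|a\|=1}\|\hat G[a]\|_{(m)}^2=\{1+o_p(1)\}S_m$ uniformly in $m$. By (2.2),

$$\frac1{4k^2}\|\hat G[a]\|_{(m)}^2\le\|\hat G[a]\Pi_m(\hat G)\|_F^2\le k\|\hat G[a]\|_{(m)}^2 .$$

Minimizing over $a$ and dividing by $kTpq$ proves part 1.

For part 2, write $Y[a]=G[Ja]+N[a]$, where $J=U^\top\hat UO^\top$ and $N[a]=E[\hat UO^\top a]+\sigma Z[a]$. With probability tending to one, the singular values of $J$ lie in $[1/2,1]$ and $\sup_{\|a\|=1}\|Z[a]\|\le3\sqrt{kn}$. Since $\sigma^2\gtrsim p$, Lemma A.2 shows that also $\nu:=\sup_{\|a\|=1}\|N[a]\|\le4\sigma\sqrt{kn}$ with probability tending to one. For $P=\Pi_m(Y)$ and unit $a$, (2.2) then gives

$$\begin{aligned}\|G[Ja]P\|_F&\ge\frac{\|Y[a]\|_{(m)}}{2k}-\sqrt{km}\,\nu\ \ge\ \frac{\|G[Ja]\|_{(m)}}{2k}-2\sqrt{km}\,\nu\\&\ge\frac{\sqrt{S_m}}{4k}-8k\sigma\sqrt{mn}\ \ge\ \frac{\sqrt{S_m}}{8k}.\end{aligned}$$

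The last step uses $\sigma^2mn\le2^{-12}k^{-4}S_m$. As $J$ is invertible and $\|J\|\le1$, the same lower bound holds with any unit vector in place of $Ja$. ∎

## C Proof of Theorem 3.3: adaptive rate

Let $V(m)=1/(Tq\Lambda_m)$, $B(m)=m^2/(pr\Lambda_m)^2$ and $f=V+B$. The sequences $V(m)$ and $B(m)/m^2$ are nonincreasing, while $mV(m)$ and $B(m)$ are nondecreasing. Hence

$$f(m')\le K^2f(m)\qquad\text{whenever }1/K\le m'/m\le K.\tag{C.1}$$

Put $\varphi(m)=B(m)/V(m)=m^2n/(p^2r\Lambda_m)$, and note that $\varphi(m)/m$ is nondecreasing. Let $m_*$ be the first $m\in[r]$ with $\varphi(m)\ge1$, or $m_*=r$ if there is none.

We first show that $f(m_*)\le8\rho^2$. If $\varphi<1$ throughout, then $f(m)\ge V(r)\ge f(r)/2$ for all $m$. Otherwise, for $m\ge m_*$ we have $f(m)\ge B(m_*)\ge f(m_*)/2$. For $m<m_*$, (C.1) gives

$$f(m)\ge V(m_*-1)\ge f(m_*-1)/2\ge f(m_*)/8 .$$

Next we locate $\hat m$ on the event in part 1 of Theorem 3.2. There the empirical ratio $\hat\varphi(m)=m^2n/(p^2r\hat\Lambda_m)$ lies between $\varphi(m)/2$ and $8k^3\varphi(m)$. If $2m_*\le m\le r$, then $\varphi(m)\ge2$ and $\hat\varphi(m)\ge1$. If $m<m_*/(16k^3)$, then

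$$\varphi(m)\le\frac m{m_*-1}\,\varphi(m_*-1)<\frac1{8k^3},$$

so $\hat\varphi(m)<1$. It follows that

$$\frac{m_*}{16k^3}\le\hat m\le4m_*,\qquad2^{-17}k^{-7}\le\frac{\hat\sigma^2\hat m}{pr\Lambda_{\hat m}}\le2^{-12}k^{-4}.$$

Because $\hat m$ and $\hat\sigma^2$ lie on dyadic grids, these inequalities confine $(\hat m,\hat\sigma)$ to a nonrandom list of pairs of bounded length.

For each pair $(m,\sigma)$ in the list, run Algorithm 1 with $\pi=\Pi_m$ and the same $O$ and $Z$. We have $\sigma^2\asymp pr\Lambda_m/m\gtrsim p$. By part 2 of Theorem 3.2, $\Lambda(P)\ge\lambda:=\Lambda_m/(64k^2)$ with probability tending to one. Theorem 3.1 applies with $\min\{km,r\}$ in place of $m$, and gives $w\lesssim f(m)\lesssim f(m_*)\lesssim\rho^2$. With probability tending to one, the output of Algorithm 2 is one of these boundedly many estimators. ∎

## D Proof of Theorem 3.4: minimax lower bound

We apply Fano's method to spiked covariance matrices, as in Cai, Ma and Wu (2013). The additional step is to hide the contribution of all weak column directions in the error covariance.

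Write $\rho=\rho(\Lambda^*)$ and $\delta=\kappa\rho$, where $\kappa\le1/\{8(k+1)\}$ will be chosen to depend only on $k$. Since $\rho^2\le(Tq)^{-1}+p^{-2}$, we have $\delta\le1/2$. Put $\gamma_j=pr(\Lambda_j^*-\Lambda_{j-1}^*)$, a nonincreasing sequence.

*Loadings.* Let $d=\lfloor p/(k+1)\rfloor\ge p/\{2(k+1)\}$, and choose disjoint sets $I_0,\dots,I_k\subset[p]$ of size $d$. Let $u_j=d^{-1/2}1_{I_j}$ and $U_0=(u_1,\dots,u_k)$. For a sign vector $\omega$ supported on $I_0$, define

$$u_\omega=\sqrt{1-\delta^2}\,u_1+\delta d^{-1/2}\omega,\qquad U_\omega=(u_\omega,u_2,\dots,u_k).$$

Then $\|\sqrt p\,U_\omega\|_{\max}\le\sqrt{2(k+1)}\le c$. The matrix $\Gamma_\omega=U_0U_0^\top-U_\omega U_\omega^\top$ satisfies $\|\Gamma_\omega\|_{\max}\le\delta/d$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a family of at least $2^{d/8}$ sign vectors with pairwise Hamming distances at least $d/8$. For two of its members, $u_\omega^\top u_{\omega'}\ge0$, and so

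$$\|U_\omega U_\omega^\top-U_{\omega'}U_{\omega'}^\top\|_F^2\ge\|u_\omega-u_{\omega'}\|^2\ge\delta^2/2 .\tag{D.1}$$

*Signal.* Index the pairs (date, column) by $(s,j)\in[n]\times[r]$, with $j$ running along the shorter axis. Draw the corresponding columns of the $G_t$ independently from $N(0,\gamma_jI_k)$. For fixed $j$ they form the rows of $\sqrt{\gamma_j}\,\Theta_j$, where $\Theta_j$ is a standard Gaussian $n\times k$ matrix.

With probability tending to one, uniformly in $\Lambda^*$, all $\Theta_j^\top\Theta_j/n$ have eigenvalues in $[1/2,2]$, and the $n\times r$ matrix $(\Theta_1\iota_1,\dots,\Theta_r\iota_1)$ has norm at most $3\sqrt n$. On this event $\Sigma$ has eigenvalues in $[1/2,2]$. For unit $a$ we also have

$$\|G[a]\|_{(m)}^2\ge\sum_{j\le m}\gamma_j\|\Theta_ja\|^2\ge\tfrac12Tpq\Lambda_m^*,\qquad\|G[\iota_1]\|_{(m)}^2\le9n\sum_{j\le m}\gamma_j=9Tpq\Lambda_m^* .$$

So the signal meets the requirements of $\mathcal P(\Lambda^*)$ on this event.

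*Errors.* Let $m_0$ be the number of $j$ with $4(k+1)\delta\gamma_j>1$. Under hypothesis $\omega$, let the error columns be independent of each other and of the signal, with law $N(0,\Omega_{\omega j})$ at $(s,j)$, where

$$\Omega_{\omega j}=I_p\quad(j\le m_0),\qquad\Omega_{\omega j}=I_p+\gamma_j\Gamma_\omega\quad(j>m_0).$$

For $j>m_0$ we have $\|\gamma_j\Gamma_\omega\|_{\max}\le1/(2p)$, and hence $\|(\gamma_j\Gamma_\omega)^h\|_{\max}\le2^{-h}/p$ for all $h\ge1$. Thus $\Omega_{\omega j}$ is positive definite, and the binomial series gives $\|\Omega_{\omega j}^{1/2}-I_p\|_{\max}\le1/p$. Assumption B holds with standard Gaussian innovations and $b_{il}\le1\{i=l\}+1/p$ for $l\in[p]$.

*Information.* Let $\mathbb P_\omega$ be the law of the data with the signal integrated out. The observed columns are independent centered Gaussian vectors. Their covariance is $I_p+\gamma_jU_\omega U_\omega^\top$ for $j\le m_0$. For $j>m_0$ it is $I_p+\gamma_jU_0U_0^\top$, which does not depend on $\omega$. Let $\mathbb P_0$ have the latter covariance for all $j$. Then

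$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_0)=\frac{n\delta^2}2\sum_{j\le m_0}\frac{\gamma_j^2}{1+\gamma_j}\le\frac12\delta^2Tpq\Lambda_{m_0}^* .$$

This is zero if $m_0=0$. If $m_0\ge1$, the definition of $m_0$ gives

$$\frac{m_0}{pr\Lambda_{m_0}^*}<4(k+1)\delta\le\frac\rho2 .$$

Evaluating (1.3) at $m_0$ then yields $1/(Tq\Lambda_{m_0}^*)\ge3\rho^2/4$. In both cases the divergence is at most $\kappa^2p$.

By Fano's inequality, any guess of $\omega$ errs with average probability at least

$$1-\frac{\kappa^2p+\log2}{(d/8)\log2},$$

which exceeds $3/4$ for small $\kappa$ and large $p$. The loss in the theorem equals $\frac12\|p^{-1}\check R\check R^\top-U_\omega U_\omega^\top\|_F^2$. By (D.1), it is at least $\delta^2/16$ whenever the hypothesis nearest to $\check R$ is wrong. Discarding the signals outside $\mathcal P(\Lambda^*)$ lowers the average probability by $o(1)$. The theorem follows with $c_0=\kappa^2/16$. ∎

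## E Proof of Proposition 3.1: failure without perturbation

Let $U=u=p^{-1/2}(1,\dots,1)^\top$ and $G[1]=\sqrt{pn}\,I_n$, so that $\Sigma=1$. Let $z$ be the unit vector that is constant and positive on the first $p/2$ coordinates and zero elsewhere. Then $u^\top z=2^{-1/2}$. Take $E^i=z_i\eta$, where $\eta$ is a standard Gaussian $n\times n$ matrix. Writing $\eta=p^{-1/2}\sum_{l\le p}\varepsilon_l$ with independent standard Gaussian matrices $\varepsilon_l$ shows that Assumption B holds with $b_{il}\le\sqrt2/p$.

Every projection of rank one has $\Lambda(P)=1/n$. Theorem 3.1 with $m=1$, $\lambda=1/n$ and $\sigma^2=p$ gives the first claim.

Both matrices in the second claim have the form

$$\kappa_0I_n+\kappa_1\sqrt{pn}\,(\eta+\eta^\top)+\kappa_2\,\eta^\top\eta,\qquad0\le\kappa_2\le1 .$$

For the first matrix $\kappa_1=2^{-1/2}$. For the second, $\kappa_1=(\hat U^\top u)(\hat U^\top z)\stackrel p\to2^{-1/2}$ by Lemma A.2. Let $v$ be the leading unit eigenvector. Since $\|\eta\|=O_p(\sqrt n)$, its variational characterization gives

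$$v^\top\eta v\ge\lambda_{\max}\{(\eta+\eta^\top)/2\}-O_p(\sqrt{n/p}).$$

By the semicircle law, the first term on the right is at least $\{\sqrt2-o_p(1)\}\sqrt n$. Hence $v^\top\eta v\ge\sqrt n$ with probability tending to one.

The estimator $\tilde U$ is the leading left singular vector of

$$(X_1v,\dots,X_nv)=\sqrt{pn}\,uv^\top+z(\eta v)^\top .$$

The second summand has norm $O_p(\sqrt n)$. So the leading singular value is $\tilde s=\{1+o_p(1)\}\sqrt{pn}$, and the right singular vector satisfies $\|\tilde v-v\|=o_p(1)$ after a choice of sign. Therefore

$$\|(I-uu^\top)\tilde U\|=\|(I-uu^\top)z\|\,\frac{|\tilde v^\top\eta v|}{\tilde s}\ge\frac{1-o_p(1)}{\sqrt{2p}}.$$

The square of the left side is $\min_Hp^{-1}\|\tilde R-RH\|_F^2$, which proves the second claim. ∎
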